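\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\CE}{\mathrm{CE}}

\begin{document}

\title{On the strength of recursive relaxations beyond the bilinear envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For binary polynomial optimization of fixed degree, a single polynomial-size linear program, the extended flower relaxation, implies every recursive McCormick relaxation. We ask whether such a relaxation still exists when the recursion may also use the convex hull of another fixed multilinear set. We prove that it exists if and only if the hypergraph of that set is $\gamma$-acyclic. In every other case, already for quadratic problems in $N$ variables, a linear relaxation implying all recursive relaxations of linear size needs $2^{\Omega(N)}$ inequalities, and a semidefinite one needs superpolynomial size. Moreover, it is NP-hard to optimize over any relaxation that implies the recursive relaxations of all sizes.
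\end{abstract}

\section{Binary polynomial optimization and recursive convexification}

Let $G=(V,E)$ be a hypergraph, that is, a finite set $V$ of nodes and a family $E$ of subsets of $V$ with at least two elements each. We study relaxations of the problem
\begin{equation}\tag{BP}\label{BP}
\max\Big\{\sum_{v\in V}c_vz_v+\sum_{e\in E}c_e\prod_{v\in e}z_v:\ z\in\{0,1\}^V\Big\},
\end{equation}
whose \emph{degree} $r$ is the largest cardinality of an edge. With one variable for each product, Problem~\eqref{BP} becomes a linear program (LP) over the \emph{multilinear polytope}~\cite{DK17}
\[
\MP_G=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}:\ z_e=\prod_{v\in e}z_v,\ \forall e\in E\Big\}.
\]
We identify a node $v$ with the set $\{v\}$. For any $S\subseteq V$, the variable $z_S$ stands for $\prod_{v\in S}z_v$, and $z_\emptyset:=1$. For nonempty $S\notin V\cup E$, this variable is called \emph{artificial}. In subscripts, juxtaposition denotes union.

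\subsection{Recursive relaxations with a general block}

A \emph{recursive McCormick relaxation} (RMC) splits every edge into two parts, splits the parts again, and continues until only nodes remain. For each split into disjoint nonempty sets $X,Y$, it imposes the \emph{bilinear envelope}~\cite{McC76}
\begin{equation}\label{env}
z_{XY}\ge0,\qquad z_{XY}\ge z_X+z_Y-1,\qquad z_{XY}\le z_X,\qquad z_{XY}\le z_Y.
\end{equation}
Khajavirad~\cite{Kha23} proved that all RMCs are implied by one relaxation without artificial variables, which is tractable for fixed degree. Thus, as far as the bound is concerned, the search for good artificial variables can be avoided altogether.

System~\eqref{env} describes the multilinear polytope of a single edge on two nodes. One can also convexify several products at once~\cite{BKST15}, and any small multilinear polytope can be applied recursively in the same way. Our question is: \emph{for which building blocks can the search for artificial variables be replaced by a single tractable relaxation?}

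Fix a hypergraph $H=(U,F)$ with $k=|U|\ge2$ nodes, called the \emph{block}. A \emph{placement} of $H$ is a family $(A_u)_{u\in U}$ of pairwise disjoint nonempty subsets of $V$. Writing $A_p=\bigcup_{u\in p}A_u$, we associate with it the valid constraint
\begin{equation}\label{place}
(z_{A_p})_{p\in U\cup F}\in\MP_H.
\end{equation}
A \emph{recursive $H$-relaxation} of $\MP_G$ is obtained by choosing a list of constraints of the forms~\eqref{env} and~\eqref{place}, restricting all variables to $[0,1]$, and projecting out the artificial ones. Its \emph{size} is the length of the list. For example, every RMC is a recursive $H$-relaxation of size at most $(r-1)|E|$. The list of all possible constraints gives the strongest recursive $H$-relaxation, which we denote by $\MP^H_G$.

This definition is more permissive than that of an RMC: a monomial may be split in several ways, and an artificial monomial need not divide an original one. For bilinear envelopes alone, this freedom yields no further inequalities~\cite[Lemma~3 and Theorem~9]{SW24}.

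\begin{example}\label{ex1}
Let $H_0$ have nodes $1,2,3$ and edges $\{1,2\},\{1,3\},\{1,2,3\}$. A placement $(A,B,C)$ of $H_0$ implies
\begin{equation}\label{ri}
z_{AB}+z_{AC}\le z_A+z_{ABC},
\end{equation}
which is a running intersection inequality~\cite{DK21} of $H_0$. Consider maximizing
\[
-z_1z_2z_3+z_2z_3z_4+z_1z_3z_4-z_4,
\]
the running example of~\cite{Kha23} with a linear term added. The placement $(\{3,4\},\{1\},\{2\})$ and two bilinear envelopes give
\[
z_{134}+z_{234}\le z_{34}+z_{1234}\le z_4+z_{123}.
\]
Hence a recursive $H_0$-relaxation of size three yields the optimal value $0$.
\end{example}

\subsection{Hypergraph acyclicity and known relaxations}

A \emph{$\gamma$-cycle} is a sequence $v_1,f_1,\dots,v_\ell,f_\ell$ of distinct nodes and distinct edges, with $\ell\ge3$ and $v_{\ell+1}:=v_1$, such that $v_j,v_{j+1}\in f_j$ for all $j$ and each of $v_2,\dots,v_\ell$ lies in exactly two of these edges. It is a \emph{$\beta$-cycle} if $v_1$ also lies in exactly two of them. A hypergraph without $\gamma$-cycles is \emph{$\gamma$-acyclic}. The block $H_0$ has a $\gamma$-cycle but no $\beta$-cycle.

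\paragraph{The extended flower relaxation.}
The relaxation $\MP^{\EF}_G$ of~\cite{Kha23} consists of all $z\in[0,1]^{V\cup E}$ satisfying
\begin{equation}\label{cover}
1-z_p\le\sum_{q\in T}(1-z_q)\qquad\text{for all }p\in V\cup E\text{ and }T\subseteq V\cup E\text{ with }p\subseteq\bigcup_{q\in T}q.
\end{equation}
The side conditions on $T$ in the original definition only discard redundant inequalities~\cite[Remark~1]{Kha23}. A minimal cover $T$ has at most $r$ members, so this LP has polynomial size for fixed $r$. Schutte and Walter~\cite{SW24} showed that it equals the intersection of all RMCs. Del Pia and Khajavirad~\cite{DK18} showed that the standard linearization and the flower inequalities, which~\eqref{cover} includes, describe the multilinear polytope of every $\gamma$-acyclic hypergraph. In particular,
\begin{equation}\label{gamma}
\MP^{\EF}_H=\MP_H\qquad\text{if $H$ is $\gamma$-acyclic.}
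\end{equation}

\paragraph{The complete edge relaxation.}
For a finite set $W$, let $\MP(W)$ be the multilinear polytope of the complete hypergraph on $W$. It has a coordinate for every nonempty subset of $W$. The complete edge relaxation~\cite{DK25} requires $(z_S)_{\emptyset\ne S\subseteq p}\in\MP(p)$ for all $p\in V\cup E$. We write $\MP^{\CE}_G$ for its projection onto the original variables. It has polynomial size for fixed degree, and it implies all RMCs~\cite{DK25}.

\begin{example}
In Example~\ref{ex1}, fix $z_3=1$ and let each other variable be a fair coin. Couple the coins by $z_1=z_4$ on the edge $\{1,3,4\}$, by $z_2=z_4$ on $\{2,3,4\}$, and by $z_1=1-z_2$ on $\{1,2,3\}$. These distributions agree on the intersections of the edges, so they define a point of $\MP^{\CE}_G$. Its objective value is $\frac12$. Thus one placement of $H_0$ can already beat the complete edge relaxation.
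\end{example}

\paragraph{Stronger relaxations.}
Further cutting planes include running intersection, odd $\beta$-cycle and spanning-tree inequalities~\cite{DK21,DD21,DD26}. Artificial monomials have been used to obtain integral linearizations~\cite{HPW19} and to reduce polynomial problems to quadratic ones~\cite{BR07}. To our knowledge, the combined strength of all choices of artificial monomials has been determined only for envelopes of single products and for flower inequalities~\cite{Kha23,SW24}.

One might expect that each block has its own analogue of the extended flower relaxation, or at least that some fixed level of the Reformulation-Linearization Technique (RLT)~\cite{SA90} implies all its recursive relaxations. Propositions~\ref{easy} and~\ref{main} below show otherwise. They imply that the following are equivalent:
\begin{itemize}
\item[(a)] $H$ is $\gamma$-acyclic;
\item[(b)] the extended flower relaxation always implies all recursive $H$-relaxations;
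\item[(c)] for each fixed degree, some polynomial-size LP relaxation implies all recursive $H$-relaxations;
\item[(d)] for degree two, some polynomial-size semidefinite relaxation implies all recursive $H$-relaxations of size at most $|E|$.
\end{itemize}
In Proposition~\ref{single} we also treat blocks consisting of one arbitrary valid inequality, and we determine which of them can beat the complete edge relaxation.

\section{A comparison of building blocks}

We repeatedly use two consequences of bilinear envelopes. First, $z_Y\le z_X$ for $X\subseteq Y$, which needs at most one envelope. Second, $1-z_S\le\sum_i(1-z_{S_i})$ whenever the sets $S_i$ cover $S$. The latter follows by partitioning $S$ into subsets of the $S_i$.

\subsection{$\gamma$-acyclic blocks versus the extended flower relaxation}

The positive direction follows quickly from known results. The proof uses the standard extension of a partial function to a subadditive one (see~\cite[Lemma~1]{BK18}); the projection lemma of~\cite{SW24} would serve equally well.

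\begin{proposition}\label{easy}
If $H$ is $\gamma$-acyclic, then $\MP^H_G=\MP^{\EF}_G$ for every hypergraph $G$.
\end{proposition}

\begin{proof}
Bilinear envelopes imply~\eqref{cover}, so $\MP^H_G\subseteq\MP^{\EF}_G$. Conversely, let $z\in\MP^{\EF}_G$, and for $S\subseteq V$ put
\[
h(S)=\min\Big\{1,\ \min\Big\{\sum_{q\in T}(1-z_q):\ T\subseteq V\cup E\text{ covers }S\Big\}\Big\}.
\]
By~\eqref{cover}, $h(p)=1-z_p$ for all $p\in V\cup E$, so $z_S:=1-h(S)$ extends $z$. Taking unions of covers shows that $h(S)\le\sum_ih(S_i)$ whenever the $S_i$ cover $S$. Hence the extension satisfies all bilinear envelopes. For the same reason, the vector in~\eqref{place} lies in $\MP^{\EF}_H$ for every placement. By~\eqref{gamma}, it lies in $\MP_H$.
\end{proof}

\subsection{Single inequalities versus the complete edge relaxation}

Let $[k]=\{1,\dots,k\}$, and let $\sum_{I\subseteq[k]}a_I\zeta_I\ge0$, with $\zeta_\emptyset=1$, be valid for $\MP([k])$. Define $\MP^a_G$ in the same way as $\MP^H_G$, with~\eqref{place} replaced by $\sum_Ia_Iz_{A_I}\ge0$.

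We call the inequality \emph{min-stable} if it holds at the componentwise minimum of any finitely many points of $\MP([k])$. A valid inequality with at most one positive coefficient $a_I$, $I\neq\emptyset$, is min-stable: apply it to a point attaining the minimum in that coordinate. This includes~\eqref{env} and~\eqref{cover}.

\begin{proposition}\label{single}
We have $\MP^{\CE}_G\subseteq\MP^a_G$ for every hypergraph $G$ if and only if the inequality is min-stable.
\end{proposition}

\begin{proof}
Suppose that the inequality is min-stable, and let $z$ satisfy the complete edge relaxation. For $p\in V\cup E$, define $z^p_S=z_{S\cap p}$ for all $S\subseteq V$. Fixing the nodes outside $p$ to one shows that $z^p\in\MP(V)$. Let $\hat z$ be the componentwise minimum of these points. If $S\subseteq p$, then $z^p_S=z_S$ and $z^q_S=z_{S\cap q}\ge z_S$ for all $q$, so $\hat z$ extends $z$. For every placement and every $p$, the vector $(z^p_{A_I})_I$ lies in $\MP([k])$. Hence $\hat z$ satisfies the inequality for every placement. Since~\eqref{env} is min-stable, $\hat z$ also satisfies all bilinear envelopes.

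Now suppose that $\zeta=\min_j\zeta^j$ violates the inequality, where $\zeta^j\in\MP([k])$. By continuity, we may assume that for some integer $M$ each $\zeta^j$ is the average of the vertices given by a list of $M$ vectors in $\{0,1\}^k$. Put $h(I)=M(1-\zeta_I)$.

We construct disjoint node sets $B_1,\dots,B_k$. For each nonempty $I\subseteq[k]$, choose $j$ with $\zeta_I=\zeta^j_I$. Exactly $h(I)$ vectors in the $j$th list have a zero in $I$. For each of them, create a new node and put it in $B_i$, for some $i\in I$ at which the vector is zero. Let $e_I$ be the set of these nodes, and write $B_J=\bigcup_{i\in J}B_i$. Then
\[
e_I\subseteq B_I,\qquad |e_I|=h(I)\le M,\qquad |e_I\cap B_J|\le M(1-\zeta^j_J)\le h(J)\quad\text{for all }J.
\]
For each $J$, number the nodes of every set $e_I\cap B_J$ with distinct elements of $\{1,\dots,h(J)\}$. Grouping nodes by their numbers partitions $B_J$ into at most $h(J)$ \emph{classes}, each of which meets every $e_I$ at most once. Finally, let $A_i=B_i\cup\{d_i\}$, where $d_i$ is a new node.

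Let $G$ have node set $\bigcup_iA_i$, and let its edges be those sets $e_I$ and those classes that have at least two nodes. Define
\[
z_{d_i}=1,\qquad z_S=1-\frac{|S|}M\ \text{ if }S\subseteq e_I,\qquad z_S=1-\frac1M\ \text{ if $S\ne\emptyset$ lies in a class.}
\]
The last two rules overlap only on single nodes, where they agree. On $e_I$, these values come from a distribution with at most one zero. On a class, they come from a distribution in which all variables are equal. Hence they define a point of $\MP^{\CE}_G$.

Any extension of this point that satisfies all bilinear envelopes has $z_{A_I}\le z_{e_I}=\zeta_I$. Covering $A_I$ by the classes of $B_I$ and the nodes $d_i$ gives $z_{A_I}\ge1-h(I)/M=\zeta_I$. Thus the placement $(A_1,\dots,A_k)$ is violated, and the point is not in $\MP^a_G$.
\end{proof}

\subsection{Blocks with $\gamma$-cycles versus tractable relaxations}

Our main result is that one $\gamma$-cycle in the block rules out every polynomial-size relaxation. A \emph{semidefinite lift of order $s$} represents a set as a linear image of an affine section of the cone of $s\times s$ positive semidefinite matrices. Throughout this subsection, hidden constants depend only on $H$.

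\begin{proposition}\label{main}
Let $H$ be a hypergraph that is not $\gamma$-acyclic. For each $N$, let $G=(V,E)$ be the complete graph on $N$ nodes, and let $Q_N\supseteq\MP_G$ be a convex set contained in every recursive $H$-relaxation of size at most $|E|$. Then:
\begin{itemize}
\item[(i)] Every linear extended formulation of $Q_N$ has $2^{\Omega(N)}$ inequalities.
\item[(ii)] The order of a semidefinite lift of $Q_N$ grows faster than every polynomial in $N$.
\item[(iii)] If $Q_N\subseteq\MP^H_G$ for all $N$, then linear optimization over the sets $Q_N$ is NP-hard.
\end{itemize}
\end{proposition}

The bound in~(i) is optimal up to the constant in the exponent, since $\MP_G$ has only $2^N$ vertices. Lower bounds for $\MP_G$ itself~\cite{FMPTW15,LRS15} do not directly apply to its relaxations. We use the method of nested pairs of Braun, Fiorini, Pokutta and Steurer~\cite{BFPS15}, and the task is to show that any block with a $\gamma$-cycle generates sufficiently hard inequalities. We rely on the following published facts.
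\begin{itemize}
\item[(F1)] If $\mathcal A,\mathcal B$ are families of subsets of $[n]$ with $|A\cap B|\ne1$ for all $(A,B)\in\mathcal A\times\mathcal B$, then $\mathcal A\times\mathcal B$ contains at most $2^n$ pairs of disjoint sets~\cite{KW15}.
\item[(F2)] Suppose that a set with a semidefinite lift of order $s$ contains finitely many given points and satisfies finitely many given linear inequalities. Then the matrix of their slacks has positive semidefinite rank at most $s+1$~\cite{FGPRT15}.
\item[(F3)] For every $c$ there is an odd $m$ such that, for all large $n$, the matrix with entries $(|A\cap B|-\frac m2)^2-\frac14$, indexed by $A,B\subseteq[n]$ with $|A|=m$, has positive semidefinite rank at least $n^c$. This is the pattern matrix theorem of~\cite{LRS15} applied, as in that paper, to the degree bound of~\cite{Gri01}.
\item[(F4)] It is NP-complete to decide whether $[n]$ has a two-coloring in which no member of a given family of triples is monochromatic~\cite{Lov73}.
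\end{itemize}

\begin{proof}[Proof of Proposition~\ref{main}]
We first isolate the part of $H$ that we use.

\begin{claim}\label{types}
At least one of the following holds:
\begin{itemize}
\item[(I)] $H$ has a $\beta$-cycle $v_1,f_1,\dots,v_\ell,f_\ell$;
\item[(II)] $H$ has nodes $v_1,v_2,v_3$ and edges $f_1,f_2,f_3$ whose intersections with $\{v_1,v_2,v_3\}$ are $\{v_1,v_2\}$, $\{v_1,v_2,v_3\}$ and $\{v_1,v_3\}$, respectively.
\end{itemize}
\end{claim}

This is a standard fact, and we include the argument. Take a shortest $\gamma$-cycle. If it is not a $\beta$-cycle, then $v_1\in f_j$ for some $2\le j\le\ell-1$. If $j\ge3$, then $v_1,f_1,\dots,v_j,f_j$ is a shorter $\gamma$-cycle. If $j=2$ and $\ell\ge4$, then so is $v_1,f_2,v_3,f_3,\dots,v_\ell,f_\ell$. Hence $j=2$ and $\ell=3$, which is case~(II). From now on, we fix one case that holds.

\medskip
\emph{Labelings.} Given $n$, we label each node $v\in V$ with a function $g_v:\{0,1\}^n\to\{0,1\}$ of a vector $b$. The \emph{short labeling} uses the following $O(n)$ distinct nodes:
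\begin{itemize}
\item a set $D$ of $k$ nodes labeled with the constant $1$;
\item for each $i\in[n]$, two nodes $x_i,\bar x_i$, called \emph{literals}, labeled $b_i$ and $1-b_i$;
\item in case~(I), for each $i\in[n]$, another $\ell-3$ nodes labeled $b_i$, called \emph{copies} of $x_i$.
\end{itemize}
In case~(I), the \emph{full labeling} equals the short one. In case~(II), it also uses a node $[a\vee c]$ labeled $\max\{g_a,g_c\}$ for every ordered pair of literals $a,c$. Unused nodes are labeled $0$.

Let $z^b$ be the vertex of $\MP_G$ with $z^b_v=g_v(b)$ for all $v$. Every $z^b$ satisfies the following equations, which involve no artificial variables:
\begin{align}
&z_d=1 &&\text{for }d\in D,\label{e1}\\
&z_{vw}=z_v &&\text{for }v\ne w\text{ with }g_v\le g_w,\label{e2}\\
&z_{vw}=0,\quad z_v+z_w=1 &&\text{for }v,w\text{ with }g_v=1-g_w,\label{e3}\\
&z_{[a\vee x_i][a\vee\bar x_i]}=z_a &&\text{whenever these nodes exist},\label{e4}\\
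&z_{x_ix_j}+z_{\bar x_ix_j}=z_{x_j} &&\text{for }i\ne j.\label{e5}
\end{align}

We say that a relation follows \emph{at cost $t$} if it is implied by a list of at most $t$ constraints~\eqref{env} and~\eqref{place}, together with the variable bounds and any equations explicitly assumed. Put $\sigma=\sum_{d\in D}(1-z_d)$. For nonempty $X\subseteq V\setminus D$ and $D'\subseteq D$, adding the nodes of $D'$ to $X$ one at a time gives, at cost $k$,
\begin{equation}\label{pad}
z_X-\sigma\le z_{XD'}\le z_X.
\end{equation}

\begin{claim}\label{super}
In case~(II), for any $X,Y\subseteq V\setminus D$, the inequality
\[
z_X+z_Y\le z_{X\cap Y}+z_{X\cup Y}+3\sigma
\]
follows at cost $O(1)$.
\end{claim}

\emph{Proof of Claim~\ref{super}.} If one set contains the other, the inequality is trivial. If they are disjoint, it follows from~\eqref{env}. Otherwise, place $v_1,v_2,v_3$ at $X\cap Y$, $X\setminus Y$ and $Y\setminus X$, and place the other nodes of $H$ at distinct nodes of $D$. Every vertex $\zeta$ of $\MP_H$ satisfies
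\[
\zeta_{f_1}+\zeta_{f_3}\le\zeta_{v_1}+\zeta_{f_2}+\sum_{u\notin\{v_1,v_2,v_3\}}(1-\zeta_u).
\]
Indeed, if the sum vanishes, this says $\zeta_{v_1}(1-\zeta_{v_2})(1-\zeta_{v_3})\ge0$. If it does not, we use that the left side is at most $\zeta_{v_1}+1$. Now apply this inequality to the placement, and apply~\eqref{pad} to its three edge variables. $\diamond$

\medskip
The next claim is the key step. It shows that placements recover the identity by which RLT expands a product with the factors $x_i$ and $1-x_i$, for products of any length.

\begin{claim}\label{split}
Assume the full labeling and equations~\eqref{e1}--\eqref{e4}. Let $S$ be a set of literals containing neither $x_i$ nor $\bar x_i$. Then
\begin{equation}\label{spl}
z_S=z_{Sx_i}+z_{S\bar x_i}
\end{equation}
follows at cost $O(1)$ in case~(I), and at cost $O(|S|)$ in case~(II).
\end{claim}

\emph{Proof of Claim~\ref{split}.} Write $x=x_i$ and $\bar x=\bar x_i$, and note that $\sigma=0$. For $S=\emptyset$, the identity is part of~\eqref{e3}, so let $S\ne\emptyset$.

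\emph{Case (I).} Place $v_1$ at $S$, $v_2$ at $x$, $v_3,\dots,v_{\ell-1}$ at the copies of $x$, and $v_\ell$ at $\bar x$. Place the other nodes of $H$ at distinct nodes of $D$. By~\eqref{place}, there is a random vector $\xi\in\{0,1\}^U$ with $\mathbb E\prod_{u\in p}\xi_u=z_{A_p}$ for all $p\in U\cup F$. By~\eqref{e1}, its coordinates outside the cycle equal one almost surely. The edge $f_j$ contains no cycle nodes other than $v_j$ and $v_{j+1}$, so~\eqref{pad} gives
\[
\mathbb E[\xi_{v_j}\xi_{v_{j+1}}]=z_{A_{f_j}}=z_{A_{v_j}\cup A_{v_{j+1}}},\qquad j=1,\dots,\ell.
\]
Equations~\eqref{e2} now give $\mathbb E(\xi_{v_j}-\xi_{v_{j+1}})^2=0$ for $2\le j\le\ell-2$, and equations~\eqref{e3} give $\mathbb E(1-\xi_{v_{\ell-1}}-\xi_{v_\ell})^2=0$. Hence $\xi_{v_2}+\xi_{v_\ell}=1$ almost surely. Multiplying by $\xi_{v_1}$ and taking expectations yields~\eqref{spl}.

\emph{Case (II).} By Claim~\ref{super} and~\eqref{e3},
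\begin{equation}\label{half}
z_{Sx}+z_{S\bar x}\le z_S+z_{Sx\bar x}\le z_S+z_{x\bar x}=z_S.
\end{equation}
For the reverse inequality, we work within $V\setminus D$ and say that $X$ \emph{forces} $v$ if $z_{Xv}=z_X$. This relation obeys the augmentation rule familiar from functional dependencies: if $X$ forces $v$, then at cost $O(1)$ so does any given $Y\supseteq X$. Indeed, for $v\notin Y$, Claim~\ref{super} gives $z_{Xv}+z_Y\le z_X+z_{Yv}$, and therefore $z_Y\le z_{Yv}\le z_Y$.

For $a\in S$, put $p_a=[a\vee x]$ and $q_a=[a\vee\bar x]$. Let $P=\{p_a:a\in S\}$ and $P'=\{q_a:a\in S\}$. By~\eqref{e2}, $a$ forces both $p_a$ and $q_a$, $x$ forces $p_a$, and $\bar x$ forces $q_a$. Augmentation and~\eqref{e4} give $z_{ap_aq_a}=z_a=z_{p_aq_a}$, so $\{p_a,q_a\}$ forces $a$. Adding forced nodes one at a time, we obtain at cost $O(|S|)$
\begin{gather*}
z_S=z_{SPP'}=z_{PP'},\qquad z_{Sx}=z_{SPP'x}=z_{PP'x},\\
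z_{S\bar x}=z_{SPP'\bar x}=z_{PP'\bar x}=z_{P\bar x},\qquad z_{Px}=z_x.
\end{gather*}
Apply Claim~\ref{super} to $P\cup P'$ and $P\cup\{x\}$, and apply~\eqref{env} to $P$ and $\{\bar x\}$. With the above equalities, this gives
\[
z_S+z_x\le z_P+z_{Sx},\qquad z_P+z_{\bar x}-1\le z_{S\bar x}.
\]
Since $z_x+z_{\bar x}=1$, the sum of these inequalities is $z_S\le z_{Sx}+z_{S\bar x}$. $\diamond$

\medskip
For $A\subseteq[n]$, let $\pi_A(z)$ be the vector of the coordinates $z_{x_i}$ and $z_{x_ix_j}$ with $i,j\in A$.

\begin{claim}\label{hull}
Assume the full labeling and equations~\eqref{e1}--\eqref{e4}. For each $A\subseteq[n]$, the relation $\pi_A(z)\in\operatorname{conv}\{\pi_A(z^b):b\in\{0,1\}^n\}$ follows at a cost depending only on $|A|$ and $H$.
\end{claim}

\emph{Proof of Claim~\ref{hull}.} For $b\in\{0,1\}^A$, let $S_b$ be the set of literals with index in $A$ that equal one at $b$, and put $\lambda_b=z_{S_b}\ge0$. Let $S$ be a set of literals with distinct indices in $A$. Applying~\eqref{spl} successively to the remaining indices of $A$ gives $z_S=\sum_{b:\,S\subseteq S_b}\lambda_b$. The choice $S=\emptyset$ shows that the $\lambda_b$ sum to one. The choices $S=\{x_i\}$ and $S=\{x_i,x_j\}$ give the required convex combination. $\diamond$

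\medskip
The cost in Claim~\ref{hull} is exponential in $|A|$. For part~(i), we need short derivations of the clique inequalities~\cite{Pad89} $\kappa_A\ge0$, where
\[
\kappa_A(z)=1-\sum_{i\in A}z_{x_i}+\sum_{i,j\in A,\ i<j}z_{x_ix_j}.
\]

\begin{claim}\label{clique}
Assume the short labeling and equations~\eqref{e1}--\eqref{e5}. For each $A\subseteq[n]$, the inequality $\kappa_A(z)\ge0$ follows at cost $O(n^2)$.
\end{claim}

\emph{Proof of Claim~\ref{clique}.} We follow the usual proof of Bonferroni's inequality. After renumbering, let $A=[m]$. Put $Z_j=\{\bar x_1,\dots,\bar x_j\}$, with $Z_0=\emptyset$. Each of the following inequalities follows at cost $O(1)$:
\begin{align}
z_{Z_{j-1}x_j}+z_{Z_j}&\le z_{Z_{j-1}}, && 1\le j\le m,\label{b1}\\
z_{Z_{i-1}x_j}&\le z_{Z_ix_j}+z_{x_ix_j}, && 1\le i<j\le m.\label{b2}
\end{align}
In case~(I), the short labeling is the full one, and both follow from~\eqref{spl} and $z_{Z_{i-1}x_ix_j}\le z_{x_ix_j}$. In case~(II), inequality~\eqref{b1} is an instance of~\eqref{half}, whose derivation uses only the short labeling and also applies to $S=\emptyset$. Inequality~\eqref{b2} follows from Claim~\ref{super}, applied to $Z_{i-1}\cup\{x_j\}$ and $\{\bar x_i,x_j\}$, together with~\eqref{e5}.

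Summing~\eqref{b2} over $i<j$ gives $z_{x_j}-\sum_{i<j}z_{x_ix_j}\le z_{Z_{j-1}x_j}$. Summing~\eqref{b1} gives $\sum_jz_{Z_{j-1}x_j}\le1-z_{Z_m}\le1$. Together, these prove the claim. $\diamond$

\medskip
\emph{Proof of (i).} Let $n=\lfloor\varepsilon N\rfloor$. Choose $\varepsilon>0$, depending only on $H$, so that for large $N$ the short labeling fits in $V$ and the cost in Claim~\ref{clique} is at most $|E|$. Let $L$ be the affine subspace defined by~\eqref{e1}--\eqref{e5}. Then $Q_N\cap L$ contains every $z^b$ and, by the assumption on $Q_N$, satisfies $\kappa_A\ge0$ for every $A\subseteq[n]$. If $B$ is the support of $b$, then
\begin{equation}\label{slack}
\kappa_A(z^b)=\tfrac12\big(|A\cap B|-1\big)\big(|A\cap B|-2\big).
\end{equation}

Suppose that $Q_N$ has an extended formulation with $s$ inequalities, and add the equations of $L$ to it. By Farkas' lemma, on the resulting polyhedron each $\kappa_A$ equals a nonnegative combination of the $s$ slacks and the constant one. Evaluating at one lift of each $z^b$ expresses the matrix~\eqref{slack} as a sum of $s+1$ nonnegative matrices of rank at most one. The support of each summand is a product $\mathcal A\times\mathcal B$ containing no pair with $|A\cap B|=1$. These supports cover all $3^n$ pairs of disjoint sets. By~(F1), $s+1\ge(3/2)^n$.

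\medskip
\emph{Proof of (ii).} Use the full labeling with $n=\lfloor\sqrt N/3\rfloor$, which fits in $V$ for large $N$, and define $L$ as above. Given $c$, choose $m$ by~(F3). For large $N$, the cost in Claim~\ref{hull} for $|A|=m$ is at most $|E|$. Since $m$ is odd, the quadratic inequality $(\sum_{i\in A}b_i-\frac m2)^2\ge\frac14$ holds for all binary $b$. Its linearization in the coordinates $\pi_A$ is therefore valid for $Q_N\cap L$. A semidefinite lift of $Q_N$ of order $s$ gives one of $Q_N\cap L$ of the same order. By~(F2) and~(F3), $s+1\ge n^c$ for all large $N$. As $c$ is arbitrary, (ii) follows.

\medskip
\emph{Proof of (iii).} Given a family $\mathcal T$ of triples in $[n]$, use the full labeling with no unused nodes, so that $N=O(n^2)$. Define the affine functions $\psi=\sum_{A\in\mathcal T}\kappa_A$ and
\begin{align*}
\varphi={}&\sigma+\sum_{v\ne w:\ g_v\le g_w}(z_v-z_{vw})+\sum_{v,w:\ g_v=1-g_w}\big(z_{vw}+(1-z_v-z_w+z_{vw})\big)\\
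&+\sum_{(a,p,q)}(z_a+z_{pq}-z_{ap}-z_{aq}+3\sigma).
\end{align*}
The last sum is present only in case~(II). It runs over all literals $a$ and all $i\in[n]$, with $p=[a\vee x_i]$ and $q=[a\vee\bar x_i]$.

The nonnegativity of each term of $\varphi$ follows at cost $O(1)$. For the last sum, this uses Claim~\ref{super} for $\{a,p\}$ and $\{a,q\}$, together with $z_{apq}\le z_{pq}$. When all terms vanish, equations~\eqref{e1}--\eqref{e4} hold. Moreover, $\varphi(z^b)=0$ for all $b$, and by~\eqref{slack}, $\psi(z^b)$ is the number of triples that are monochromatic under $b$.

Form the list of all constraints used for these nonnegativity statements and for Claim~\ref{hull} with $A\in\mathcal T$. Let $R$ be the polytope it defines, before projection. Its description can be constructed in polynomial time. The LP $\min\{\psi(z):z\in R,\ \varphi(z)\le0\}$ is feasible, and its value is nonnegative by Claim~\ref{hull}. By solving its dual, we obtain in polynomial time a rational $\mu\ge0$ such that $\psi+\mu\varphi\ge0$ on $R$. Put $\theta=\psi+(\mu+1)\varphi$. This function involves only original variables, and $\theta\ge\varphi\ge0$ on $\MP^H_G$.

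If $b$ is a coloring without monochromatic triples, then $\theta(z^b)=0$, so the minimum of $\theta$ over $Q_N$ is zero. Conversely, suppose that the infimum of $\theta$ over $Q_N$ is zero. By compactness, some $z\in\MP^H_G$ has $\theta(z)=0$, and hence $\varphi(z)=\psi(z)=0$. By Claim~\ref{hull} with $A=[n]$, $\psi(z)$ is a convex combination of the nonnegative numbers $\psi(z^b)$. One of them is therefore zero, so a coloring without monochromatic triples exists. Now~(iii) follows from~(F4).
\end{proof}

\begin{remark}
For the block $H_0$, the proof uses only~\eqref{ri} and bilinear envelopes. Thus a single running intersection inequality, applied to suitably chosen artificial monomials, gives linear-size relaxations that no fixed level of RLT or of the sum-of-squares hierarchy implies in general. Artificial monomials outside the original edges are essential for this. If they are forbidden, then for fixed $r$ and $H$ there are only polynomially many placements.
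\end{remark}

\begin{remark}
Proposition~\ref{main} concerns blocks that are full convex hulls. For a single inequality that is not min-stable, Proposition~\ref{single} shows only that the complete edge relaxation does not suffice. We do not know for which of these inequalities another polynomial-size relaxation does.
\end{remark}

We end with an example showing that these lower bounds do not arise because $\MP^H_G$ coincides with the multilinear polytope. In fact, no block achieves this on all graphs.

\begin{example}
Let $H$ be any block with $k$ nodes, and let $G$ be the complete graph on $N>k$ nodes. Put $z_v=1/k$ for all $v\in V$, and $z_S=0$ whenever $|S|\ge2$. All bilinear envelopes hold. For any placement, the vector in~\eqref{place} has zero edge coordinates, and its node coordinates sum to at most one. It is therefore a convex combination of the origin and the unit vectors of the nodes, all of which lie in $\MP_H$. Hence $z$ projects into $\MP^H_G$. However, it violates the inequality
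\[
\sum_{v\in V}z_v-\sum_{e\in E}z_e\le1,
\]
which is valid for $\MP_G$, since its left side equals $N/k$.
\end{example}

\end{document}
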